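\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\unf}[1]{^{\langle #1\rangle}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\Trim}{\mathrm{Trim}}
\newcommand{\Ext}{\mathrm{Extend}}

\title{Robust Cross Decomposition of Tensor Trains:\\ Outlier Tolerance Independent of the Order}
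\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust CUR decompositions recover a low-rank matrix from a few rows and columns in spite of sparse outliers. We prove an analogue for tensors of arbitrary order. Let $D=L+S$ have $d$ modes of size $n$, where $L$ has tensor-train rank at most $r$ and $S$ is any fixed tensor supported on at most a fraction $\alpha$ of each slice. Suppose that every nonzero vector in the row or column space of a tensor-train unfolding of $L$ has at least a fraction $\delta$ of nonzero entries. If $\alpha\le\delta^2/(200r)$, then over any field a randomized algorithm recovers $L$ exactly, with probability $1-\eps$, from $\cO(dnr^2\delta^{-4}\log^2(dn/\eps))$ entries and in polynomially many operations. This tolerance does not depend on $d$, $n$ or any condition number. As a function of $r$ and $\delta$, it is optimal up to a constant when $1/r\le\delta\le1/2$ and the field has more than $r$ elements. Almost every real tensor train with $n\ge2r$ satisfies the hypothesis with $\delta=1/2$. For real $\mu$-incoherent tensors, a second algorithm also allows dense noise bounded by a known $\eta$. It estimates every entry within $\cO(d(\mu r)^4\eta)$ and tolerates $\alpha$ of order $(\mu r\log 2r)^{-2}$, which for $d\ge3$ is optimal up to the logarithms.
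\end{abstract}

\section{Introduction}

An array with $d$ indices, each taking $n$ values, has $n^d$ entries. Already for moderate $d$ it cannot be stored or read, and one must work from a small sample. For a matrix of low rank this is the purpose of the CUR decomposition $L=L(:,J)L(I,J)^\dagger L(I,:)$. Its counterpart for large $d$ is the cross decomposition \cite{OT} of a \emph{tensor train} (TT) \cite{Ose},
\begin{equation}\label{eq:tt}
L(x_1,\dots,x_d)=G_1(x_1)G_2(x_2)\cdots G_d(x_d).
\end{equation}
Here the \emph{cores} $G_k(a)$ are matrices with at most $r$ rows and columns. The same objects are known as matrix product states in physics and as layered weighted automata in learning theory.

Methods that interpolate a few entries are sensitive to gross errors in those entries. For matrices, Cai, Hamm, Huang and Needell \cite{CHHN} showed that this can be repaired. Suppose that $D=L+S$, where $L$ is incoherent and of low rank and $S$ has few nonzero entries in each row and column. They proved that random row and column submatrices inherit both properties. Robust PCA (RPCA) can then clean the submatrices before they are assembled into a CUR decomposition.

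For a matrix, sampling saves time. For a tensor of high order there is no alternative to it, so it matters more whether sampling and robustness are compatible. We ask whether a tensor train can be recovered exactly, at a cost polynomial in $d$, when an adversary alters a fraction of its entries that does not shrink as $d$ grows. We show that it can, under a hypothesis weaker than incoherence, and that the fraction we tolerate is of the best possible order in a wide range of parameters.

\subsection{Main Ideas}

A tensor train is a low-rank matrix in $d-1$ ways, one for each split of the index into a prefix and a suffix. Matrix RPCA does not apply to these unfoldings, since a sparse tensor can fill whole rows and columns of them. Such a row may even be replaced by another vector of the correct row space, which leaves the rank of the unfolding unchanged. Nor can we hope to avoid the outliers. At density $\alpha\asymp1/r$, a single random $r\times r$ block contains on the order of $r$ of them.

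We instead compute the column spaces of the unfoldings from left to right, and use each as an error-correcting code when computing the next. Every step is exact, so nothing accumulates with $d$. Decoding turns most outliers into known gaps, and leaves only rare undetected errors.

The difficulty is that each of the $n$ values of the new index may leave a constant fraction of the sampled columns undecoded. We therefore process these values one at a time. For each value we learn which part of the data is already determined by earlier values, and decode again in the remaining dimensions only. The number of columns lost is proportional to the number of such dimensions, and a counting argument bounds their total by $2r$. This gives a space that contains the correct one. A last minimization removes the spurious directions.

\subsection{Main Contributions}

Call $L$ \emph{$\delta$-spread} if every nonzero vector in the row or column space of an unfolding has at least a fraction $\delta$ of nonzero entries. Call $S$ \emph{$\alpha$-sparse} if it occupies at most a fraction $\alpha$ of each slice.

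\begin{enumerate}
\item Over any field, a $\delta$-spread tensor of TT rank at most $r$ is recovered exactly, with high probability and in polynomially many operations, from $\alpha$-sparse outliers with $\alpha\le\delta^2/(200r)$ (Theorem~\ref{thm:main}).
\item Almost every real tensor train with $n\ge2r$ is recovered at $\alpha=1/(800r)$, for every $d$. For $d\ge3$ the number of entries read is within a squared logarithm of the number of parameters (Corollary~\ref{cor:generic}).
\item A real $\mu$-incoherent tensor train is recovered stably when $\alpha\le c(\mu r\log2r)^{-2}$ and there is also dense noise bounded by a known $\eta$. The error is $\cO(d(\mu r)^4\eta)$ at every entry, with no condition number (Theorem~\ref{thm:stable}).
\item Recovery can be impossible at $\alpha=24\delta^2/r$ when $1/r\le\delta\le1/2$, $d\ge6$ and the field has more than $r$ elements. It can be impossible at $\alpha=(\mu r)^{-2}$ for $\mu$-incoherent tensors with integer $\mu$ and $d\ge3$ (Theorem~\ref{thm:lower}).
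\end{enumerate}

\subsection{Prior Art}

RPCA originates in \cite{CLMW,CSPW}. For matrices, adversarial outliers of density $\cO(1/(\mu r))$ per row and column are handled in \cite{HKZ,NNSAJ}, and \cite{CHHN} combines such solvers with sampling. For tensors, the guarantees of \cite{CLX,DTMC} concern the Tucker format and use the whole array. The closest algorithm to ours is the Robust Tensor CUR method of \cite{CCHN}. It uses the same notion of sparsity, but is supported by experiments rather than a recovery theorem, and samples a core whose size is exponential in $d$. Qin and Zhu \cite{QZ} recover tensor trains in the presence of outliers from Gaussian linear measurements, each of which involves all $n^d$ entries.

Tensor-train cross approximation is analyzed in \cite{OT,Qin,Sav}. The error bounds of \cite{Qin,Sav} depend on the size of the perturbation and on a conditioning factor raised to a power of about $\log_2d$, so they do not cover gross errors. Weighted automata can be learned from error-free membership and equivalence queries \cite{BBBKV}. Finite automata can be learned from queries with malicious errors in time polynomial in the number of errors \cite{AKST}, which in our setting is exponential in $d$. Agnostic learners for matrix product states \cite{Bak,CC} use quantum samples and approximate the best fidelity additively. For linear functions over $\F_2$, which correspond to sign tensors of rank one, correction of a constant fraction of errors is classical \cite{BLR,GL}. We know of no earlier result that recovers tensor trains of general rank exactly, from polynomially many entries, with a tolerance for adversarial outliers independent of $d$.

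Several of our tools are borrowed. Our decoder is information set decoding \cite{Pra}. Weighing the dimension of a subspace against the number of points it contains is the principle behind robust subspace recovery in \cite{HM}. The stable algorithm tests candidates by consensus, as in RANSAC \cite{FB}. It evaluates an entry by one linear program for all coefficients along the index, an idea used for low-rank language models in \cite{GLS}.

\section{Preliminaries and Layout}

Let $\F$ be a field, let $d,n\ge2$, and write $[n]=\{1,\dots,n\}$. A tensor is a function $L:[n]^d\to\F$. Its $k$th \emph{unfolding} $L\unf{k}$ has rows indexed by prefixes $x\in[n]^k$ and columns by suffixes $y\in[n]^{d-k}$. For $1\le k<d$, let $U_k$ and $V_k$ be its column and row spaces, regarded as spaces of functions. Let $U_0=\F$ be the space of functions of the empty word. The \emph{TT rank} is $\max_{1\le k<d}\dim U_k$. The spaces are nested:
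\begin{equation}\label{eq:nest}
L(\cdot,a,y)\in U_{k-1}\qquad\text{for all }k\in[d],\ a\in[n],\ y\in[n]^{d-k}.
\end{equation}
We call $a\in[n]$ a \emph{symbol}. The \emph{weight} $\wt(u)$ of an array is the fraction of its entries that are nonzero. Samples are drawn with replacement, and repeated indices are counted separately. An \emph{information set} of a space of functions is a set of points on which restriction is a bijection. The letters $C,c$ without subscripts or arguments denote positive absolute constants when they appear in bounds.

\begin{definition}
Let $0<\delta\le1$. A space is \emph{$\delta$-spread} if its nonzero members have weight at least $\delta$. A tensor $L$ is $\delta$-spread if
\begin{equation}\label{A1}
\wt(u)\ge\delta\quad\text{for all nonzero $u$ in $U_k$ or $V_k$},\ 1\le k<d.\tag{A1}
\end{equation}
A real tensor of TT rank at most $r$ is \emph{$\mu$-incoherent}, where $\mu\ge1$, if
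\begin{equation}\label{A1p}
\max u^2\le\mu r\cdot\operatorname{mean}u^2\quad\text{for all $u$ in $U_k$ or $V_k$},\ 1\le k<d.\tag{A1$'$}
\end{equation}
\end{definition}

\begin{definition}
A tensor $S$ is \emph{$\alpha$-sparse} if
\begin{equation}\label{A2}
\wt\big(S|_{x_k=a}\big)\le\alpha\quad\text{for all }k\in[d],\ a\in[n].\tag{A2}
\end{equation}
\end{definition}

\begin{remark}
For a matrix of rank $r$, \eqref{A1p} and \eqref{A2} are the assumptions of \cite{CHHN}. Condition \eqref{A1p} implies \eqref{A1} with $\delta=1/(\mu r)$, but \eqref{A1} puts no restriction on magnitudes. Any tensor of weight at most $\alpha/n$ is $\alpha$-sparse. The support and values of $S$ may depend on $L$ in any way, but they are fixed before the algorithm draws its sample.
\end{remark}

\subsection{Organization}

Section~\ref{sec:main} states the algorithms and theorems. Section~\ref{sec:pass} proves that the assumptions pass to random subtensors, and Section~\ref{sec:ex} gives examples. Appendices~\ref{app:step} and \ref{app:main} prove exact recovery, Appendix~\ref{app:stable} treats dense noise, and Appendix~\ref{app:lower} proves the limits on recovery.

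\section{Main Results}\label{sec:main}

\subsection{How the Assumptions Pass to Subtensors}

For each $k\in[d]$ we sample a list $I_k$ of $m$ prefixes of length $k-1$ and a list $J_k$ of $m$ suffixes of length $d-k$, all independent and uniform. The first algorithm reads only the $d$ arrays $D(I_k,:,J_k)$, each of size $m\times n\times m$.

\begin{theorem}\label{thm:pass}
Let $L$ have TT rank at most $r$ and satisfy \eqref{A1}, and let $S$ satisfy \eqref{A2} with $\alpha\le\delta^2/(200r)$. Let $0<\eps<1$ and $m=\lceil Cr\delta^{-2}\log(dn/\eps)\rceil$. With probability at least $1-\eps$, the following hold for all $k\in[d]$:
\begin{enumerate}
\item every nonzero member of $U_{k-1}$ has weight at least $\delta/2$ on $I_k$;
\item if $k<d$, every nonzero member of $U_k$ has weight at least $\delta/2$ on $I_k\times[n]$, and every nonzero member of $V_k$ has weight at least $\delta/2$ on $J_k$;
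\item $\wt\big(S(I_k,a,J_k)\big)\le\delta^2/(100r)$ for every symbol $a$.
\end{enumerate}
\end{theorem}

\subsection{Robust Cross Decomposition}

We first describe one step, which acts on an array $\widetilde T\in\F^{I\times[n]\times J}$. Write $\tilde t_a(y)=\widetilde T(\cdot,a,y)$ and $\tilde t(y)=\widetilde T(\cdot,\cdot,y)$. Put
\[
\nu(Z)=|Z|/|J|\quad\text{for }Z\subseteq J,\qquad\lambda=\delta/(2r).
\]
The step uses two subroutines, both analyzed in Appendix~\ref{app:step}.
\begin{itemize}
\item $\Dec(z,\mathcal A)$ takes a vector $z$ and an affine subspace $\mathcal A$ of a $\delta$-spread space. It either fails or returns $v\in\mathcal A$ with $\wt(v-z)<\delta/2$.
\item $\Trim$ takes vectors $v(y)$, $y\in Z_1\subseteq J$. It returns a set $Z_2\subseteq Z_1$ that minimizes $\lambda\dim\spn v(Z_2)-\nu(Z_2)$.
\end{itemize}

\begin{algo}[$\Ext$]\label{alg:ext}
\emph{Input:} $\widetilde T$, a $\delta$-spread space $\cC\subseteq\F^I$, and $r,\delta$.
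\begin{enumerate}
\item Set $A=\emptyset$ and $Z=J$. Each $y\in Z$ carries a label $w(y)\in\cC^A$, initially empty.
\item For $b=1,\dots,n$:
\begin{enumerate}
\item For $y\in Z$, let $g(y)=\Dec(\tilde t_b(y),\cC)$. Let $Z_1$ be the set on which this succeeds.
\item Apply $\Trim$ to the vectors $(w(y),g(y))$, $y\in Z_1$, to obtain $Z_2$. Let $W^+$ be their span over $Z_2$, and let $\Delta_b=\dim\{v:(0,v)\in W^+\}$.
\item If $\Delta_b=0$, record a linear map $\Lambda_b:\cC^A\to\cC$ whose graph contains $W^+$. Leave $A$, $Z$ and the labels unchanged.
\item If $\Delta_b>0$, then for $y\in Z\setminus Z_2$ reset
\[
g(y)=\Dec\big(\tilde t_b(y),\{v:(w(y),v)\in W^+\}\big),
\]
and remove $y$ from $Z$ if this affine space is empty or the call fails. Append $g(y)$ to the label of each remaining $y\in Z$, and add $b$ to $A$.
\end{enumerate}
\item Let $\Lambda:\cC^A\to\cC^n$ copy the components in $A$ and compute each other component $b$ by $\Lambda_b$. Let $Z_1=\{y\in Z:\wt(\Lambda w(y)-\tilde t(y))<\delta/(2r)\}$.
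\item Apply $\Trim$ to the vectors $\Lambda w(y)$, $y\in Z_1$. \emph{Output} the span of those that are kept.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:step}
Let $T\in\F^{I\times[n]\times J}$. Let $U$ and $V$ be the column and row spaces of $T$ as an $(I\times[n])\times J$ matrix, and let $\cC$ contain every $T(\cdot,a,y)$. Suppose that $\cC$, $U$ and $V$ are $\delta$-spread and have dimension at most $r$. Suppose also that
\[
\wt\big((\widetilde T-T)(\cdot,a,\cdot)\big)\le\frac{\delta^2}{24r}\qquad\text{for every }a\in[n].
\]
Then Algorithm~\ref{alg:ext} outputs $U$. It is deterministic and uses polynomially many operations.
\end{proposition}

\begin{algo}[Robust TT cross]\label{alg:main}
\emph{Input:} access to the entries of $D$, and $r,\delta,\eps$.
\begin{enumerate}
\item Draw the lists $I_k,J_k$ of Theorem~\ref{thm:pass}. Set $\phi_0=1$.
\item For $k=1,\dots,d-1$:
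\begin{enumerate}
\item Let $\cC$ be the column space of the matrix $\phi_{k-1}(I_k)$. Run $\Ext$ on $D(I_k,:,J_k)$ and $\cC$ with parameters $r,\delta/2$.
\item Write a basis matrix of the output as $\big(\phi_{k-1}(I_k)G_k(a)\big)_{a\in[n]}$. Define the row vector $\phi_k(x,a)=\phi_{k-1}(x)G_k(a)$.
\end{enumerate}
\item For each $a$, decode $D(I_d,a)$ in the column space of $\phi_{d-1}(I_d)$, with parameter $\delta/2$. Write the result as $\phi_{d-1}(I_d)G_d(a)$. \emph{Output} $G_1,\dots,G_d$.
\end{enumerate}
The algorithm aborts if an output of $\Ext$ has dimension above $r$ or a call in step 3 fails.
\end{algo}

\begin{theorem}\label{thm:main}
Let $\F$ be any field and $D=L+S$, where $L$ has TT rank at most $r$ and satisfies \eqref{A1}, and $S$ satisfies \eqref{A2} with
\[
\alpha\le\frac{\delta^2}{200\,r}.
\]
With probability at least $1-\eps$, the output of Algorithm~\ref{alg:main} satisfies \eqref{eq:tt} for every $x\in[n]^d$. The algorithm reads $\cO\big(dnr^2\delta^{-4}\log^2(dn/\eps)\big)$ entries, chosen nonadaptively. Its number of operations is polynomial in $d$, $n$, $r$, $1/\delta$ and $\log(1/\eps)$.
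\end{theorem}

\begin{corollary}\label{cor:generic}
Let $n\ge2r$. For Lebesgue-almost every choice of real cores in \eqref{eq:tt} with inner dimensions $r$, and every $1/(800r)$-sparse $S$, Algorithm~\ref{alg:main} recovers $L$ from $\cO(dnr^2\log^2(dn/\eps))$ entries of $L+S$ with probability at least $1-\eps$.
\end{corollary}

These tensors form a manifold of dimension $(d-2)nr^2+2nr-(d-1)r^2$ \cite{HRS}, which has order $dnr^2$ when $d\ge3$. The tolerance has the same order in $r$ as the standard one for matrices of bounded incoherence.

\subsection{A Stable Algorithm for Incoherent Tensors}

Algorithm~\ref{alg:main} computes ranks, and we make no claim about it under dense noise. The next algorithm treats the unfoldings independently, so that the noise in one is not amplified by the next. Let $\|\cdot\|$ denote the largest absolute entry of an array. Let $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ denote the largest $\ell_1$ norm of a row and of a column. Put
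\[
\beta=\sqrt{2\mu r},\qquad s=\lceil8\mu r\log(40r)\rceil,\qquad M=\lceil C\log(dn/\eps)\rceil.
\]

\begin{algo}[Stable robust TT cross]\label{alg:stable}
\emph{Input:} access to the entries of $D$, and $\mu,r,\eta,\eps$.
\begin{enumerate}
\item For $1\le k<d$, draw lists $I_k^1,\dots,I_k^M$ of $s$ prefixes of length $k$, and lists $J_k^1,\dots,J_k^M$ of $s$ suffixes of length $d-k$, all independent and uniform. Let $I_0^i$ and $J_d^j$ consist of the empty word, and set $\Phi_0^i=\Psi_d^j=1$.
\item For $1\le k<d$, write $B_{ij}=D(I_k^i,J_k^j)$ and do the following.
\begin{enumerate}
\item For all $i,i',j$, seek by linear programming one matrix $\Phi$ with $\|\Phi\|_{\rm row}\le\beta$ and $\|B_{ij}-\Phi B_{i'j}\|\le2\beta\eta$. Say that \emph{$i'$ explains $i$ by $\Phi$} if one of these matrices satisfies $\|B_{il}-\Phi B_{i'l}\|\le6\beta^2\eta$ for at least $0.9M$ indices $l$.
\item Choose $i_*$ such that $i$ and $i_*$ explain each other for at least $0.9M$ indices $i$. Let $\Phi_k^i$ be a matrix by which $i$ explains $i_*$, or zero if there is none.
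\item Obtain right multipliers $\Psi_k^j$ by exchanging the roles of rows and columns.
\end{enumerate}
\item \emph{Output} the entrywise medians over $(i,j)\in[M]^2$,
\[
\widehat A_k(a)=\operatorname{med}\Phi_{k-1}^iD(I_{k-1}^i,a,J_k^j)\Psi_k^j\quad(k\le d),\qquad
\widehat B_k=\operatorname{med}\Phi_k^iD(I_k^i,J_k^j)\Psi_k^j\quad(k<d).
\]
\end{enumerate}
\end{algo}

To evaluate the output at $x\in[n]^d$, put $c_0=1$ and find any row vectors $c_1,\dots,c_{d-1}$ with
\begin{equation}\label{eq:lp}
\|c_k\|_1\le\beta^2,\qquad\|c_{k-1}\widehat A_k(x_k)-c_k\widehat B_k\|\le86\beta^6\eta\qquad(1\le k<d).
\end{equation}
Then set $\widehat L(x)=c_{d-1}\widehat A_d(x_d)$. This is one linear program, and it needs no further access to $D$.

\begin{theorem}\label{thm:stable}
Let $D=L+S+N$ be real. Suppose that $L$ has TT rank at most $r$ and satisfies \eqref{A1p}, that $S$ satisfies \eqref{A2} with $\alpha\le1/(800s^2)$, and that $\|N\|\le\eta$. With probability at least $1-\eps$, the following holds for all $x\in[n]^d$: the system \eqref{eq:lp} is feasible, and every solution gives
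\[
|\widehat L(x)-L(x)|\le3000\,d\,(\mu r)^4\,\eta.
\]
If $\eta=0$, then on the same event
\begin{equation}\label{eq:cur}
L(x)=\widehat A_1(x_1)\widehat B_1^\dagger\widehat A_2(x_2)\cdots\widehat B_{d-1}^\dagger\widehat A_d(x_d).
\end{equation}
Algorithm~\ref{alg:stable} reads $\cO(dns^2M^2)$ entries, chosen nonadaptively. It uses polynomially many operations and linear programs of polynomial size.
\end{theorem}

\subsection{Optimality of the Tolerances}

If $L\ne L'$ and $L-L'$ is $\alpha$-sparse, then the observation $D=L$ is consistent with both tensors. No algorithm can recover both with probability above $1/2$, even if it reads every entry.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $1/r\le\delta\le1/2$, $d\ge6$ and $|\F|>r$. For infinitely many $n$ there are distinct $\delta$-spread tensors of TT rank at most $r$ whose difference is $(24\delta^2/r)$-sparse.
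\item Let $\mu,r$ be positive integers, $n=\mu r\ge2$ and $d\ge3$. There are distinct $\mu$-incoherent tensors of TT rank at most $r$ whose difference is $(\mu r)^{-2}$-sparse.
\end{enumerate}
\end{theorem}

Thus, under incoherence alone, the tolerance falls from order $(\mu r)^{-1}$ for matrices to order $(\mu r)^{-2}$ at $d=3$. Up to factors of $\log 2r$, it does not fall again at any higher order. In the other direction we have the following separation.

\begin{proposition}\label{prop:dist}
Two distinct $\delta$-spread tensors of TT rank at most $r$ differ on at least a fraction $\delta^2/\min\{n,r+1\}$ of some slice.
\end{proposition}

When $n$ is much smaller than $r$, the tensor is therefore identifiable beyond the range of Theorem~\ref{thm:main}. We do not know whether it can be recovered there in polynomial time.

\section{Passing Properties to Subtensors}\label{sec:pass}

\subsection{Spread}

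The field may be infinite, so we take a union bound over sets of zeros, as in sample compression \cite{FW}.

\begin{lemma}\label{lem:spread}
Let $U$ be a $\delta$-spread space of functions on $\Omega\times[n']$, where $\Omega$ is finite, $n'\ge1$ and $\dim U\le r$. Let $x_1,\dots,x_m\in\Omega$ be independent and uniform, with $m\ge4r$. Except with probability $(emn'/r)^re^{-\delta m/24}$, every nonzero $u\in U$ has weight at least $\delta/2$ on the points $(x_i,a)$.
\end{lemma}

\begin{proof}
Let $Z\subseteq[m]\times[n']$ have at most $r$ elements. If a nonzero member of $U$ vanishes at $(x_i,a)$ for all $(i,a)\in Z$, select one, $u_Z$, by a rule that depends only on those points.

Suppose that a nonzero $u$ has sample weight below $\delta/2$. Among its sampled zeros, choose $Z$ so that the evaluation functionals at $Z$ form a basis for the span of the evaluation functionals at all of them. Then $|Z|\le r$, and $u_Z$ exists and vanishes at every sampled zero of $u$. So $u_Z$ also has sample weight below $\delta/2$.

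Now fix $Z$ and condition on the $x_i$ that occur in it. At least $3m/4$ other indices remain. For them, the variables $\wt(u_Z(x_i,\cdot))$ are independent, lie in $[0,1]$, and have mean at least $\delta$. By Chernoff's bound their sum is below $\delta m/2$ with probability at most $e^{-\delta m/24}$. There are at most $(emn'/r)^r$ sets $Z$.
\end{proof}

\subsection{Sparsity}

The next lemma uses an averaging argument of Hoeffding \cite{Hoe}.

\begin{lemma}\label{lem:grid}
Let $x_1,\dots,x_m$ and $y_1,\dots,y_m$ be two independent i.i.d.\ samples. Let $f$ take values in $\{0,1\}$ with $\mathbb Ef(x_1,y_1)\le p$. Then $\sum_{i,j}f(x_i,y_j)\le2pm^2$ except with probability $e^{-pm/3}$.
\end{lemma}

\begin{proof}
The variable $X=m^{-1}\sum_{i,j}f(x_i,y_j)$ is the average of the $m$ sums $\sum_if(x_i,y_{i+t})$, with indices modulo $m$. Each sum is binomial. Convexity gives $\mathbb E2^X\le(1+p)^m\le e^{pm}$. Hence $\mathbb P(X>2pm)\le(e/4)^{pm}\le e^{-pm/3}$.
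\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Let $\ell=\log(dn/\eps)\ge1$. Then $\delta m\ge Cr\ell/\delta$, while $r\log(emn/r)=\cO(r\ell+r\log(C/\delta))$. For large $C$ the latter is at most $\delta m/48$. Items 1 and 2 follow from at most $3d$ applications of Lemma~\ref{lem:spread}, with $n'=1$ or $n'=n$, each failing with probability at most $e^{-C\ell/48}$. Item 3 follows from $dn$ applications of Lemma~\ref{lem:grid} with $p=\delta^2/(200r)$, each failing with probability at most $e^{-C\ell/600}$. For large $C$ the total is at most $\eps$.
\end{proof}

\subsection{Incoherence}

Call a list $I$ of rows of $L\unf k$ \emph{spanning} if every row equals $\xi L(I,\cdot)$ for some $\xi$ with $\|\xi\|_1\le\beta$. Define spanning lists of columns in the same way. If $J$ is spanning, then
\begin{equation}\label{eq:norming}
\|v\|\le\beta\|v(J)\|\qquad\text{for all }v\in V_k.
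\end{equation}
The following is a form of the uniform sampling bound used in \cite{CHHN}.

\begin{lemma}\label{lem:span}
Under \eqref{A1p}, a uniform list of $s$ rows of $L\unf k$ is spanning with probability at least $39/40$. The same holds for columns.
\end{lemma}

\begin{proof}
Let the row vector $\phi(x)$ list an orthonormal basis of $U_k$ for the uniform probability measure. By \eqref{A1p}, $\|\phi(x)\|_2^2\le\mu r$. The matrix Chernoff bound \cite{Tro} shows that $\Gamma=s^{-1}\sum_i\phi(x_i)^T\phi(x_i)$ has least eigenvalue at least $1/2$, except with probability $re^{-s/(8\mu r)}\le1/40$. Put $\xi_i=s^{-1}\phi(x)\Gamma^{-1}\phi(x_i)^T$. Then $\phi(x)=\sum_i\xi_i\phi(x_i)$, and
\[
\|\xi\|_1^2\le s\|\xi\|_2^2=\phi(x)\Gamma^{-1}\phi(x)^T\le2\mu r.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

The following families satisfy the hypotheses with $\delta$ or $\mu$ independent of $d$.

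\subsection{Generic Cores}

Suppose that any $r$ of the $n$ vectors $G_1(a)$ are independent, that the same holds for $G_d$, and that all other cores are invertible $r\times r$ matrices. A nonzero member of $U_k$ has the form $G_1(x_1)\big[G_2(x_2)\cdots G_k(x_k)v\big]$ with $v\ne0$. The bracket never vanishes. For each $x_2,\dots,x_k$, at most $r-1$ values of $x_1$ therefore give zero. The same argument applies to $V_k$, so $L$ is $(1-(r-1)/n)$-spread. Almost all real cores satisfy these conditions. Corollary~\ref{cor:generic} thus follows from Theorem~\ref{thm:main} with $\delta=1/2$.

\subsection{Orthogonal Cores}

Suppose that the real vectors $G_1(a)$ have unit length and form a tight frame, that the same holds for $G_d$, and that the other cores are arbitrary orthogonal matrices. Then $G_1(x_1)\cdots G_k(x_k)$ has unit length and second moment matrix $\mathrm{Id}/r$, and similarly from the right. So $L$ is $1$-incoherent, and Theorem~\ref{thm:stable} applies.

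\small

\normalsize

\appendix

\section{One Step and the Proof of Proposition~\ref{prop:step}}\label{app:step}

Throughout this appendix we assume the hypotheses of Proposition~\ref{prop:step}. Write $t_a(y)=T(\cdot,a,y)$, $t_A(y)=(t_a(y))_{a\in A}$ and $t(y)=t_{[n]}(y)$.

\subsection{Decoding and Trimming}

\begin{lemma}\label{lem:dec}
$\Dec(z,\mathcal A)$ can be implemented in polynomially many operations so that the following holds. If $\Delta\ge\max\{1,\dim\mathcal A\}$ and some $v\in\mathcal A$ has $\wt(v-z)<\delta/(2\Delta)$, then $v$ is returned.
\end{lemma}

\begin{proof}
If $\mathcal A$ is a point, test it. Otherwise let $K$ be its direction space, and choose disjoint information sets of $K$ greedily for as long as possible. When this stops, a nonzero member of $K$ is supported in their union. The union thus has at least $\delta|I|$ points, so there are at least $\delta|I|/\Delta$ sets.

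For each set, compute the member of $\mathcal A$ that agrees with $z$ on it. Return a candidate that differs from $z$ in weight less than $\delta/2$, and fail if there is none. Such a candidate is unique because $K$ is $\delta$-spread. Under the hypothesis, $v$ and $z$ differ in fewer places than there are sets. They therefore agree on one of the sets, and $v$ is a candidate.
\end{proof}

The objective of $\Trim$ is a submodular function of $Z_2$. It can be minimized with a number of evaluations and operations polynomial in $|J|$ \cite{Sch}, and each evaluation is a rank computation. The rest of Algorithm~\ref{alg:ext} is linear algebra, so its cost is polynomial.

\begin{lemma}\label{lem:trim}
Let $\Trim$ return $Z_2$ on the vectors $v(y)$, $y\in Z_1$, and let $W=\spn v(Z_2)$.
\begin{enumerate}
\item For every subspace $W'\subseteq W$, we have $\nu\{y\in Z_2:v(y)\notin W'\}\ge\lambda(\dim W-\dim W')$.
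\item Let $\pi$ be a linear map. If $v(y)=\pi t(y)$ on a set $G\subseteq Z_1$ with $\nu(G)>1-\delta/2$, then $W\supseteq\pi U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, compare the objective at $Z_2$ with its value at $\{y\in Z_2:v(y)\in W'\}$.

For item 2, suppose that a functional $f$ vanishes on $W$ but not on $\pi U$. Then $y\mapsto f(\pi t(y))$ is a nonzero member of $V$. So $\pi t(y)\notin W$ on a set of measure at least $\delta$, and $\nu(G\setminus Z_2)>\delta/2=\lambda r$. Adding $G$ to $Z_2$ raises the dimension by at most $r$. It therefore lowers the objective, a contradiction.
\end{proof}

\subsection{The Loop over Symbols}

Let $p_a(y)=\wt(\tilde t_a(y)-t_a(y))$, and let $p(y)=\wt(\tilde t(y)-t(y))$ be their average over $a$. Put
\[
h=\frac{\delta}{12r}=\frac\lambda6.
\]
Each of $p_a$ and $p$ has mean at most $\delta^2/(24r)$. By Markov's inequality, for every $\Delta\ge1$,
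\begin{equation}\label{eq:markov}
\nu\Big\{p_a\ge\frac{\delta}{2\Delta}\Big\}\le h\Delta,\qquad\nu\Big\{p\ge\frac{\delta}{2\Delta}\Big\}\le h\Delta.
\end{equation}
Let $H_a=\{p_a\ge\delta/2\}$, so that $\nu(H_a)\le h$. Since $\cC$ is $\delta$-spread, a successful decoding of $\tilde t_a(y)$ can differ from $t_a(y)$ only if $y\in H_a$.

For the current state $(A,Z,w)$ of the algorithm, define
\[
H=\bigcup_{a\in A}H_a,\qquad\sigma=\sum_{a\in A}\Delta_a,\qquad W=\spn w(Z),\qquad U_A=\spn t_A(J).
\]
Then $w(y)=t_A(y)$ on $Z\setminus H$. Also $\nu(H)\le h\sigma$, because $\Delta_a\ge1$ for $a\in A$.

\begin{lemma}\label{lem:loop}
The following hold initially and after each pass through step 2.
\begin{enumerate}
\item[(i)] $U_A\subseteq W$, and $\nu\{y\in Z:w(y)\notin W'\}\ge\lambda(\dim W-\dim W')$ for every subspace $W'\subseteq W$.
\item[(ii)] $\nu\big(J\setminus(Z\cup H)\big)\le h\sigma$.
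\item[(iii)] $\nu(H\setminus Z)\ge\lambda(\sigma-\dim W)$.
\item[(iv)] $\sigma\le2r$ and $\nu(Z\setminus H)\ge1-4hr$.
\end{enumerate}
Moreover, each recorded map satisfies $\Lambda_bt_A(y)=t_b(y)$ for all $y\in J$, where $A$ is the set at the time of recording.
\end{lemma}

\begin{proof}
We first deduce (iv) from (i)--(iii). A label outside $U_A$ is wrong, so (i) with $W'=U_A$ gives $\nu(H\cap Z)\ge\lambda(\dim W-r)$. Adding (iii) yields
\[
\lambda(\sigma-r)\le\nu(H)\le h\sigma=\lambda\sigma/6.
\]
Hence $\sigma\le2r$. By (ii), $\nu(Z\setminus H)\ge1-2h\sigma\ge1-4hr$.

Initially $A=H=\emptyset$, $Z=J$ and $W=0$, so (i)--(iii) hold. Assume that they hold before symbol $b$ is processed. By Lemma~\ref{lem:dec}, step 2(a) gives $g(y)=t_b(y)$ whenever $p_b(y)<\delta/(2r)$. By (iv) and \eqref{eq:markov}, we therefore have $(w(y),g(y))=(t_A(y),t_b(y))$ on a subset of $Z_1$ of measure at least $1-5hr>1-\delta/2$. Lemma~\ref{lem:trim} gives
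\begin{equation}\label{eq:contain}
(t_A(y),t_b(y))\in W^+\qquad\text{for all }y\in J.
\end{equation}
If $\Delta_b=0$, this proves the claim about $\Lambda_b$, and the state does not change.

Suppose that $\Delta_b>0$. Below, $A,Z,w,H,W$ refer to the state before step 2(d).

\emph{Item (i).} All new labels lie in $W^+$, and those on $Z_2$ are retained. So the new span is $W^+$, and (i) follows from \eqref{eq:contain} and item 1 of Lemma~\ref{lem:trim}.

\emph{Item (ii).} Let $y\in Z\setminus H$. By \eqref{eq:contain}, the affine space in step 2(d) contains $t_b(y)$, and it has dimension $\Delta_b$. By Lemma~\ref{lem:dec}, $y$ is removed only if $p_b(y)\ge\delta/(2\Delta_b)$. By \eqref{eq:markov}, such $y$ have measure at most $h\Delta_b$. This is the increase of the right side of (ii).

\emph{Item (iii).} Let $W'$ be the projection of $W^+$ to $\cC^A$. Then $U_A\subseteq W'\subseteq W$ and $\dim W'=\dim W^+-\Delta_b$. Every $y\in Z$ with $w(y)\notin W'$ is removed, and it lies in $H$ because its label is wrong. By (i) for the old state, these $y$ have measure at least $\lambda(\dim W-\dim W^++\Delta_b)$. This is the increase of the right side of (iii).
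\end{proof}

\subsection{Removing the Spurious Directions}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Consider the state at the end of the loop. By Lemma~\ref{lem:loop}, $\Lambda t_A(y)=t(y)$ for all $y\in J$. For $y\in Z$ put
\[
e(y)=\Lambda w(y)-t(y)=\Lambda\big(w(y)-t_A(y)\big).
\]
Every $y\in Z\setminus H$ with $p(y)<\delta/(2r)$ has $e(y)=0$ and passes the test in step 3. These $y$ have measure at least $1-5hr>1-\delta/2$. By Lemma~\ref{lem:trim}, the output $W^*$ contains $U$.

Let $\rho=\dim W^*-\dim U$, and suppose that $\rho\ge1$. Let $Z_3$ be the set of $y$ that are kept in step 4 and have $e(y)\ne0$. For these $y$ we have $e(y)\in W^*$. Item 1 of Lemma~\ref{lem:trim}, with $W'=U$, gives
\begin{equation}\label{eq:many}
\nu(Z_3)\ge\lambda\rho=6h\rho.
\end{equation}
Since $Z_3\subseteq H$ and $\nu(H)\le2hr$, it follows that $\rho\le r/3$. In particular $\rho+1\le r$.

Call $y\in Z_3$ \emph{light} if $p(y)<\delta/(2(\rho+1))$. By \eqref{eq:markov}, the other members of $Z_3$ have measure at most $h(\rho+1)\le2h\rho$. A light $y$ passed the test in step 3, so
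\[
\wt(e(y))<\frac{\delta}{2r}+\frac{\delta}{2(\rho+1)}\le\frac{\delta}{\rho+1}.
\]
Any $\rho+1$ vectors in $W^*$ have a nontrivial linear combination that lies in $U$. If they are errors $e(y)$ of light indices, this combination has weight below $\delta$, and so it is zero. These errors therefore span a space $E$ of dimension at most $\rho$.

The space $E$ lies in the image of $\Lambda$, whose members are determined by their components in $A$. So $E$ has an information set inside $I\times A$, and this set involves at most $\rho$ symbols. For each light $y$, the vector $e(y)$ is nonzero at one of these symbols $a$. Then the component $a$ of $w(y)$ is wrong, so $y\in H_a$. The light indices thus have measure at most $h\rho$.

Altogether $\nu(Z_3)\le3h\rho$, which contradicts \eqref{eq:many}. Hence $W^*=U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assume the conclusions of Theorem~\ref{thm:pass}. We show by induction that the entries of $\phi_k$ form a basis of $U_k$ for $0\le k<d$. This holds for $k=0$.

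Suppose that it holds for $k-1$, and let $T=L(I_k,:,J_k)$. The space $\cC$ is the restriction of $U_{k-1}$ to $I_k$. By \eqref{eq:nest} it contains every $T(\cdot,a,y)$. Restriction to $J_k$ is injective on $V_k$, so the columns $J_k$ of $L\unf k$ span $U_k$. The column space of $T$ is therefore the restriction of $U_k$ to $I_k\times[n]$. Its row space lies in the restriction of $V_k$ to $J_k$. All three spaces are $(\delta/2)$-spread and have dimension at most $r$. Finally,
\[
\wt\big(S(I_k,a,J_k)\big)\le\frac{\delta^2}{100r}\le\frac{(\delta/2)^2}{24r}.
\]
By Proposition~\ref{prop:step}, $\Ext$ returns the restriction of $U_k$ to $I_k\times[n]$.

Each $u\in U_k$ satisfies $u(\cdot,a)\in U_{k-1}$, and restriction to $I_k$ is injective on $U_{k-1}$. So $u$ is determined by its restriction, and the coefficients found in step 2(b) represent $u(\cdot,a)$ on all prefixes. Hence $\phi_k$ is a basis of $U_k$.

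In the last step, $L(\cdot,a)\in U_{d-1}$, and $D(I_d,a)$ differs from $L(I_d,a)$ in weight at most $\delta^2/(100r)<(\delta/2)/(2r)$. By Lemma~\ref{lem:dec}, decoding returns $L(I_d,a)$. Injectivity of restriction gives $L(\cdot,a)=\phi_{d-1}G_d(a)$, which is \eqref{eq:tt}.

The algorithm reads at most $dnm^2$ entries. It stores each $\phi_k$ through its cores and evaluates it at only $m$ points. Together with Proposition~\ref{prop:step}, this gives the bound on the cost.\qed

\section{Error Analysis and Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We use $\beta\ge1$ and $\|\Phi B\Psi\|\le\|\Phi\|_{\rm row}\|B\|\|\Psi\|_{\rm col}$ throughout.

\medskip\noindent\textbf{Part 1: the sample.}
Call a sampled block \emph{clean} if $S$ vanishes on it, and \emph{dirty} otherwise. A clean block of $D$ is within $\eta$ of the same block of $L$. By \eqref{A2}, a given block is dirty with probability at most $\alpha s^2\le1/800$. By Lemmas~\ref{lem:grid} and \ref{lem:span} and a union bound over $\cO(dn)$ events, the following hold with probability at least $1-\eps$ when $C$ is large.
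\begin{itemize}
\item For each $1\le k<d$, at most $M/20$ of the lists $I_k^i$ fail to be spanning, and likewise for the lists $J_k^j$.
\item Each family $\big(D(I_k^i,J_k^j)\big)_{i,j}$ or $\big(D(I_{k-1}^i,a,J_k^j)\big)_{i,j}$ has at most $M^2/400$ dirty blocks.
\end{itemize}
The rest of the proof is deterministic.

\medskip\noindent\textbf{Part 2: a reference index exists.}
Fix $k$ and drop it from the notation. Call $i$ \emph{regular} if $I^i$ is spanning and at most $M/20$ of the blocks $B_{ij}$ are dirty. At least $0.9M$ indices are regular.

Let $i,i'$ be regular. Choose $j$ such that $J^j$ is spanning and $B_{ij},B_{i'j}$ are clean. Since $I^{i'}$ is spanning, the linear program for $(i,i',j)$ is feasible. Any solution $\Phi$ satisfies $\|L(I^i,J^j)-\Phi L(I^{i'},J^j)\|\le4\beta\eta$. By \eqref{eq:norming},
\[
\|L(I^i,\cdot)-\Phi L(I^{i'},\cdot)\|\le4\beta^2\eta.
\]
Hence $\|B_{il}-\Phi B_{i'l}\|\le6\beta^2\eta$ whenever both blocks are clean, which is the case for at least $0.9M$ indices $l$. So regular indices explain each other, and step 2(b) finds some $i_*$.

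\medskip\noindent\textbf{Part 3: every accepted reference is usable.}
The index $i_*$ need not be regular. Call $i$ \emph{trusted} if it is regular and $i,i_*$ explain each other. At least $0.8M$ indices are trusted. For trusted $i$, put $F_i=\Phi^iL(I^i,\cdot)$. Its rows lie in $V_k$. For all but $0.15M$ indices $j$, the block $B_{ij}$ is clean and the test in step 2(a) holds, so that
\begin{equation}\label{eq:ref}
\|F_i(J^j)-B_{i_*j}\|\le\beta\eta+6\beta^2\eta\le7\beta^2\eta.
\end{equation}
Fix a trusted $i_0$, and write $F_{i_0}=P_kL\unf k$ with $\|P_k\|_{\rm row}\le\beta$. For any trusted $i$ there is a spanning $J^j$ at which \eqref{eq:ref} holds for both $i$ and $i_0$. By \eqref{eq:norming},
\begin{equation}\label{eq:agree}
\|\Phi^iL(I^i,\cdot)-P_kL\unf k\|\le14\beta^3\eta.
\end{equation}

Let $i_*$ explain $i_0$ by $\Phi'$. There is a spanning $J^j$ such that $B_{i_0j}$ is clean, \eqref{eq:ref} holds for $i_0$, and $\|B_{i_0j}-\Phi'B_{i_*j}\|\le6\beta^2\eta$. For this $j$,
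\[
\|L(I^{i_0},J^j)-\Phi'F_{i_0}(J^j)\|\le\eta+6\beta^2\eta+7\beta^3\eta\le14\beta^3\eta.
\]
Apply \eqref{eq:norming}, and then use that $I^{i_0}$ is spanning. It follows that every prefix $x$ of length $k$ has a row vector $c(x)$ with
\begin{equation}\label{eq:rows}
\|c(x)\|_1\le\beta^2,\qquad\|L(x,\cdot)-c(x)P_kL\unf k\|\le14\beta^5\eta.
\end{equation}
The same argument for columns gives $Q_k$ with $\|Q_k\|_{\rm col}\le\beta$. It satisfies the column version of \eqref{eq:agree} for at least $0.8M$ trusted indices $j$, and every suffix $y$ has a column vector $c'(y)$ with
\begin{equation}\label{eq:cols}
\|c'(y)\|_1\le\beta^2,\qquad\|L(\cdot,y)-L\unf kQ_kc'(y)\|\le14\beta^5\eta.
\end{equation}
At the two ends, set $P_0=Q_d=1$ and regard all indices as trusted.

\medskip\noindent\textbf{Part 4: the medians.}
In each family of blocks, more than half of the pairs $(i,j)$ have both indices trusted and a clean block, since $0.8^2-1/400>1/2$. For such a pair, replacing $D$ by $L$ changes the term in the median by at most $\beta^2\eta$. Using \eqref{eq:agree} and its column version changes it by at most $14\beta^4\eta$ each. Therefore
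\begin{equation}\label{eq:med}
\|\widehat A_k(a)-P_{k-1}L(\cdot,a,\cdot)Q_k\|\le29\beta^4\eta,\qquad
\|\widehat B_k-P_kL\unf kQ_k\|\le29\beta^4\eta.
\end{equation}

\medskip\noindent\textbf{Part 5: evaluation.}
Fix $x\in[n]^d$, and take $c_k=c(x_1,\dots,x_k)$ from \eqref{eq:rows}. By \eqref{eq:rows} and \eqref{eq:med}, both $c_{k-1}\widehat A_k(x_k)$ and $c_k\widehat B_k$ are within $43\beta^6\eta$ of $L(x_1,\dots,x_k,\cdot)Q_k$. So \eqref{eq:lp} is feasible.

Now let $(c_k)$ be any solution. For $1\le k<d$, define a row vector indexed by $[n]^k$,
\[
z_k=(c_{k-1}P_{k-1})\otimes e_{x_k}^T-c_kP_k,
\]
where $e_a$ is a standard basis vector of $\R^n$. Then $\|z_k\|_1\le2\beta^3$. By \eqref{eq:lp} and \eqref{eq:med}, $\|z_kL\unf kQ_k\|\le(86+58)\beta^6\eta$. By \eqref{eq:cols},
\[
\|z_kL\unf k\|\le144\beta^8\eta+28\beta^8\eta=172\beta^8\eta.
\]
Put $\tau_k=c_kP_kL(\cdot,x_{k+1},\dots,x_d)$. Then $\tau_0=L(x)$, and $\tau_{k-1}-\tau_k$ is an entry of $z_kL\unf k$. Also $|\widehat L(x)-\tau_{d-1}|\le29\beta^6\eta$ by \eqref{eq:med}. Summing gives
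\[
|\widehat L(x)-L(x)|\le172\,d\beta^8\eta=2752\,d(\mu r)^4\eta.
\]

If $\eta=0$, then \eqref{eq:rows}, \eqref{eq:cols} and \eqref{eq:med} hold without error. So the row space of $\widehat B_k$ is that of $L\unf kQ_k$, and it contains the rows of $\widehat A_k(a)$. The vectors $c_k=c_{k-1}\widehat A_k(x_k)\widehat B_k^\dagger$ therefore satisfy $z_kL\unf kQ_k=0$. By \eqref{eq:cols}, $z_kL\unf k=0$. The same telescoping sum now gives \eqref{eq:cur}.

The algorithm reads at most $d(n+1)M^2$ blocks of at most $s^2$ entries. It solves $\cO(dM^3)$ linear programs with $\cO(s^2)$ variables and constraints.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:dist}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof we number the symbols from $0$ to $n-1$.

\medskip\noindent\textbf{Part 1.}
Let $q=\lfloor1/(2\delta)\rfloor$ and $t=\lfloor r/2\rfloor$. Then $t\ge q\ge1/(4\delta)$ and $2t\ge2r/3$. Let $n$ be any multiple of $2tq$.

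Choose $2t$ distinct nonzero points of $\F$. Let $\cC_1\subseteq\F^{2t}$ be spanned by the values of $1,z,\dots,z^{t-1}$ at these points, and $\cC_2$ by those of $z^t,\dots,z^{2t-1}$. These spaces are complementary. Any $t$ coordinates form an information set of each of them, and hence also of $\cC_1^\perp$ and $\cC_2^\perp$. So all four spaces are $(1/2)$-spread.

Let $\Pi$ be the projection onto $\cC_1$ along $\cC_2$. Both $\Pi$ and $\Pi-\mathrm{Id}$ have rank $t$, and their row and column spaces are among these four. Neither has a zero column, since $\cC_1$ and $\cC_2$ contain no standard basis vector. So both matrices have weight at least $1/2$.

Let $R_0=\Pi$, and let $R_1,\dots,R_{q-1}$ be $2t\times2t$ matrices of ones. Reading matrix indices modulo $2t$, define
\[
L(x)=\sum_{i=0}^{q-1}\mathbf 1[x_1+x_2\equiv i]\;R_i(x_3,x_{d-2})\;\mathbf 1[x_{d-1}+x_d\equiv i],
\]
where the congruences are modulo $q$. Define $L'$ in the same way with $R_0=\Pi-\mathrm{Id}$. Write $i=x_1+x_2$ and $j=x_{d-1}+x_d$ modulo $q$, and let $f$ denote a function on the residues modulo $q$. For either tensor, the spaces have the following form.
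\begin{itemize}
\item Members of $U_1$ are $f(x_1)$, and members of $V_1$ are $f(j-x_2)R_j(x_3,x_{d-2})$.
\item Members of $U_2$ are $f(i)$, and members of $V_2$ are $f(j)R_j(x_3,x_{d-2})$.
\item For $3\le k\le d-3$, members of $U_k$ are $u_i(x_3)$ with $u_i$ in the column space of $R_i$. Members of $V_k$ are $v_j(x_{d-2})$ with $v_j$ in the row space of $R_j$.
\end{itemize}
The cases $k=d-1$ and $k=d-2$ mirror the first two. Every nonzero function in this list has weight at least $1/(2q)\ge\delta$, and every space has dimension at most $t+q-1\le r$.

The difference $L-L'$ is the indicator of the event that $i=j=0$ and $x_3\equiv x_{d-2}$ modulo $2t$. Each of its slices has weight $1/(2tq^2)\le24\delta^2/r$.

\medskip\noindent\textbf{Part 2.}
Let $L(x)$ be the indicator of the event that $x_1<r$, $x_d<r$ and $x_1+x_2+x_d\equiv0$ modulo $r$. Obtain $L'$ by changing the sign where $x_1=x_2=x_d=0$.

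For either tensor, the first unfolding has $r$ nonzero rows, one for each $x_1<r$, and they have disjoint supports. Every other unfolding has $r$ distinct nonzero columns, one for each $x_d<r$, again with disjoint supports. So each $U_k$ and $V_k$ has a basis of $r$ disjointly supported functions of weight $1/n$ with values in $\{0,\pm1\}$. This gives \eqref{A1p}, because $n=\mu r$. Every slice of $L-L'$ has weight at most $n^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Let $U_k$ and $U_k'$ belong to the two tensors $L\ne L'$. If $U_{d-1}=U_{d-1}'$, then some slice $(L-L')(\cdot,a)$ is a nonzero member of this space, and it has weight at least $\delta$.

Otherwise let $k$ be least with $U_k\ne U_k'$. By symmetry we may assume that there is $u\in U_k\setminus U_k'$. An information set of $U_k'+\spn u$ has at most $r+1$ points. It supports a functional $z$ that vanishes on $U_k'$ but not at $u$. Let $A$ be the set of last symbols of these points, so that $|A|\le\min\{n,r+1\}$.

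Now $zL\unf k$ is a nonzero member of $V_k$, while $z(L')\unf k=0$. For at least a fraction $\delta$ of the suffixes $y$, we thus have $(L-L')(\cdot,a,y)\ne0$ for some $a\in A$. This difference lies in $U_{k-1}=U_{k-1}'$, so it has weight at least $\delta$. Hence one of the slices $x_k=a$ with $a\in A$ has weight at least $\delta^2/|A|$.
\end{proof}

\end{document}
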